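\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}

\begin{document}

\title{Heat equations with smooth potentials in dimension $d\ge2$ have the bang-bang property for all control regions exactly when the potential is separable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study time optimal null controls for internally controlled heat equations with a bounded smooth potential $a(x,t)$, in dimension $d\ge2$. Wang, Xu and Zhang proved the bang-bang property for every open control region when $a=a_1(x)+a_2(t)$, and left other potentials open. We prove the converse. For every smooth potential not of this form, such as $x_1\sin t$, there is a connected open control region in which the bang-bang property and uniqueness fail for some initial states and control bounds. The region is irregular, but it can be the complement of a nowhere dense compact set of arbitrarily small diameter. When $d=2$, the failure persists in the same region under smooth perturbations of $a$ that are small in $C^3$. For a non-separable analytic potential, $L^2$ constraints, a suitable region and a generic initial state, it occurs for an open dense set of admissible control bounds.\\

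\noindent\textbf{2020 AMS Subject Classifications.} 49K20, 49K30, 93C20\\

\noindent\textbf{Keywords.} Bang-bang property, time optimal controls, heat equations, time-varying potentials, stationary nodal sets
\end{abstract}

\section{Introduction}

Fix a bounded connected open set $\Omega\subset\R^d$ of class $C^2$, with $d\ge2$, and a real potential $a\in L^\infty(\Omega\times\R^+)$. By a \emph{control region} we mean a non-empty open set $\omega\subset\Omega$. The state equation is
\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y+ay=\chi_\omega u&\text{in }\Omega\times\R^+,\\
y=0&\text{on }\partial\Omega\times\R^+,\\
y(0)=y_0\in L^2(\Omega),
\end{cases}
\end{equation}
and its solution is written $y(\cdot;y_0,u)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$. We always take $1<p\le\infty$ and $1/p+1/q=1$.

For $M>0$ and $y_0\neq0$, the time optimal control problem $(TP)^{M,p}_{y_0}$ has the value
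\[
T_p(M,y_0)=\inf\big\{t \;\big|\; y(t;y_0,u)=0\text{ for some }u\text{ with }\|u\|_{L^p(\R^+;L^2(\Omega))}\le M\big\}.
\]
An optimal control is one that obeys this bound and brings the state to zero at time $T_p(M,y_0)$.

\begin{Definition}
Put $T^*=T_p(M,y_0)$. We say that $(TP)^{M,p}_{y_0}$ has the bang-bang property when optimal controls exist and each of them, $u^*$, satisfies the following. If $p=\infty$, then $\|\chi_\omega u^*(t)\|=M$ a.e.\ in $(0,T^*)$. If $p<\infty$, then $\|\chi_\omega u^*\|_{L^p(0,T^*;L^2(\Omega))}=M$ and $\chi_\omega u^*(t)\ne0$ a.e.\ in $(0,T^*)$.
\end{Definition}

The minimal norm of null controls and its limit are
\[
N_p(T,y_0)=\min\big\{\|u\|_{L^p(0,T;L^2(\Omega))}\;\big|\;y(T;y_0,u)=0\big\},\qquad
\widehat N_p(y_0)=\lim_{T\to\infty}N_p(T,y_0).
\]
Optimal controls for $(TP)^{M,p}_{y_0}$ exist exactly when $M>\widehat N_p(y_0)$ \cite[Proposition 4.1]{WXZ}. We also need the adjoint equation
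\begin{equation}\label{adj}
\varphi_t+\Delta\varphi-a\varphi=0\ \text{ in }\Omega\times(0,T),\qquad \varphi=0\ \text{ on }\partial\Omega\times(0,T).
\end{equation}
Its solutions are taken in $C([0,T);L^2(\Omega))$. Those in $C([0,T];L^2(\Omega))$ are called \emph{regular}. Set
\begin{align*}
Z_{T,q}&=\{\chi_\omega\varphi\in L^q(0,T;L^2(\omega))\mid\varphi\text{ solves \eqref{adj}}\},\\
Y_{T,q}&=\text{the closure of }\{\chi_\omega\varphi\mid \varphi\text{ is a regular solution of \eqref{adj}}\}\text{ in }L^q(0,T;L^2(\omega)).
\end{align*}

Wang, Xu and Zhang \cite{WXZ} identified the attainable subspace of \eqref{state} with the dual of $Y_{T,q}$. They derived the bang-bang property from the hypothesis that $Y_{T,q}=Z_{T,q}$ for all $T$, and verified this hypothesis, in every control region, for potentials $a_1(x)+a_2(t)$. Whether it holds for other potentials was left open \cite[Remark 1.2]{WXZ}. We show that their class contains every smooth potential for which it holds in all control regions.

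\begin{Definition}
The potential $a$ is separable if $a(x,t)=a_1(x)+a_2(t)$ with $a_1,a_2$ bounded. A point $(x_0,T)\in\Omega\times(0,\infty)$ is a coupling point if $a$ is $C^\infty$ near it, $\nabla_xa(x_0,T)\ne0$ and $\nabla_x\partial_ta(x_0,T)\ne0$.
\end{Definition}

Our principal result is the following classification.

\begin{Theorem}\label{main}
Let $d\ge2$ and $1<p\le\infty$, and let $a$ be bounded and $C^\infty$ in $\Omega\times(0,\infty)$. The following statements are equivalent.
\begin{itemize}
\item[(i)] The potential $a$ is separable.
\item[(ii)] $Y_{T,q}=Z_{T,q}$ for every control region and every $T>0$.
\item[(iii)] $(TP)^{M,p}_{y_0}$ has the bang-bang property for every control region, every $y_0\ne0$ and every $M>\widehat N_p(y_0)$.
\item[(iv)] For all data as in (iii), any two optimal controls agree a.e.\ in $\omega\times(0,T_p(M,y_0))$.
\end{itemize}
\end{Theorem}

It rests on a local result, which also measures the extent of the failure.

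\begin{Theorem}\label{local}
Let $d\ge2$, let $(x_0,T)$ be a coupling point, and let $B\subset\subset\Omega$ be an open ball containing $x_0$. There is a nowhere dense compact set $K\subset B$, with $B\setminus K$ connected, such that the following holds for every control region with $\omega\cap B=B\setminus K$ and every $p\in(1,\infty]$.
\begin{itemize}
\item[(i)] $Y_{T,q}\ne Z_{T,q}$.
\item[(ii)] Given $\varepsilon\in(0,T)$ and $\Lambda>1$, there are $y_0\ne0$ and a control $u$, of $L^p(\R^+;L^2(\Omega))$-norm at most $1$ and vanishing for $t\notin(T-\varepsilon,T)$, such that for all $M\in[1,\Lambda]$ one has $T_p(M,y_0)=T$ and $u$ is optimal for $(TP)^{M,p}_{y_0}$.
\end{itemize}
\end{Theorem}

Thus an optimal control may be idle for almost the whole time, and multiplying the control bound by a large factor may save no time. The next two theorems concern the stability and the frequency of this phenomenon.

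\begin{Theorem}\label{stable}
In Theorem~\ref{local}, let $d=2$, and let $Q$ be a closed ball centered at $(x_0,T)$ on which $a$ is smooth. Then $K$ and a number $\delta_*>0$ can be chosen as follows. If $\tilde a\in L^\infty(\Omega\times\R^+)$ is smooth on $Q$ and $\|\tilde a-a\|_{C^3(Q)}<\delta_*$, then (i) and (ii) hold for $\tilde a$, with the same $K$, at some time $\widetilde T$ in place of $T$.
\end{Theorem}

\begin{Theorem}\label{stairs}
(i) For every bounded $a$, every control region and every $q\in[1,\infty)$, the set $\{T>0\mid Y_{T,q}\neq Z_{T,q}\}$ is at most countable.

(ii) Let $d\ge2$, and let $a$ be bounded, real analytic in $\Omega\times(0,\infty)$ and not separable. There is a control region for which this set is dense in $(0,\infty)$ for all $q$. For this region and every $y_0$ in a dense $G_\delta$ subset of $L^2(\Omega)$, there is an open dense set of $M\in(\widehat N_2(y_0),\infty)$ on which $T_2(\cdot,y_0)$ is locally constant and $(TP)^{M,2}_{y_0}$ lacks the bang-bang property.
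\end{Theorem}

\begin{Remark}
(i) The choice $\omega=\Omega\setminus K$ is allowed in Theorem~\ref{local}.
(ii) A non-separable analytic potential, such as $x_1\sin t$, has a dense set of coupling points. For such a potential, the conclusions of Theorem~\ref{local} can be produced in any control region by removing a nowhere dense compact set of arbitrarily small diameter.
(iii) The irregularity of $K$ is used in an essential way. We obtain no counterexample with a smoothly bounded control region, and we do not treat $d=1$.
\end{Remark}

For time-invariant equations controlled on the whole domain, the bang-bang property goes back to Fattorini \cite{Fa}. Mizel and Seidman \cite{MS} deduced it from null controllability on measurable sets of times, which Wang \cite{W} established for internal controls; see also \cite{AEWZ}. Later work covers autonomous semilinear equations \cite{PWZ}, abstract time-invariant systems \cite{WZ} and inverse-square potentials \cite{LWZ}. The book \cite{Book} gives a general account.

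For time-varying potentials, observability from measurable sets of times was proved in \cite{PW,PWZ}, and from arbitrary space-time sets of positive measure in \cite{Zhu,MWZ}. These estimates do not settle $(TP)^{M,p}_{y_0}$, since the argument of \cite{MS} also translates a trajectory in time. Translation is likewise the source of the equality $Y_{T,q}=Z_{T,q}$ for separable potentials in \cite{WXZ}, which adapts an idea from \cite{WZu}. By Theorem~\ref{main}, no other argument can reach a larger class of smooth potentials without restricting the control region. We know of no counterexample to the hypothesis of \cite{WXZ} in the literature.

Here is the idea when $d=2$. Suppose that a solution of \eqref{adj} vanishes at all times on two fixed curves crossing at the angle $\pi/5$. Its Taylor series at the crossing starts with $c$ times a harmonic polynomial of degree $5$. At degree $10$ there is a compatibility condition, which is a first order differential equation for $c$. The leading coefficient of this equation compares the bending of the curves with $\nabla_xa$. If $\nabla_xa$ varies in time, we can bend the curves so that this coefficient has a simple zero at $T$ and all non-zero solutions behave like $(T-t)^{-\gamma}$. Regular solutions must then have $c=0$, while a singular solution need not. The set $K$ is designed so that observation on $\omega$ detects this difference.

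Two classical facts lie behind this construction. One is the role of lines meeting at rational angles in stationary nodal sets, found by Agranovsky and Quinto \cite{AQ}. The other is the presence of compatibility conditions at resonant corners (see \cite{Gr}).

We use three standard tools. The first is the observability estimate
\begin{equation}\label{obs}
\|\varphi(t)\|\le e^{C(1+1/(T-t))}\int_t^T\|\chi_\omega\varphi(t')\|\dd t',\qquad 0\le t<T,
\end{equation}
for regular solutions, with $C=C(\Omega,\omega,\|a\|_\infty)$ (\cite[Proposition 3.2]{FZ} and \cite[Appendix]{WXZ}). The second is backward uniqueness for bounded potentials \cite{BT}: a solution of \eqref{adj} with $\varphi(0)=0$ vanishes identically, and the analogous statement holds for \eqref{state} with $u=0$. The third consists of the maximum principle and the interior estimates for parabolic equations with smooth coefficients \cite{Li}.

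Section 2 derives the degenerate equation. Section 3 defines $K$ and proves an inequality for regular solutions. Section 4 constructs an element of $Z_{T,q}$ that violates it. The four theorems are proved in Section 5.

\section{A degenerate equation at a nodal crossing}

In Sections 2--4 we work under the assumptions of Theorem~\ref{local}, and we write $s=T-t$.

Choose a unit vector $e$ such that $\partial_ea$ and $\partial_e\partial_ta$ are both non-zero at $(x_0,T)$. In the hyperplane $\Pi=x_0+e^\perp$ we take a smooth hypersurface $\Sigma\ni x_0$ on which $\partial_ea(\cdot,T)$ is constant. If $d=2$, then $\Sigma=\{x_0\}$. If $d\ge3$ and $\partial_ea(\cdot,T)|_\Pi$ is constant near $x_0$, any $\Sigma$ will do. Otherwise we move $x_0$ slightly in $\Pi$, to a non-critical point of this function, and take a level set.

Let $x'\mapsto X(x')$, $x'\in\R^{d-2}$, parametrize $\Sigma$ near $x_0=X(0)$, with unit normal $\mathbf n(x')$ in $\Pi$. We use the coordinates
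\[
x=X(x')+z_1\mathbf n(x')+z_2e,\qquad z=z_1+\ii z_2=re^{\ii\theta},
\]
with Jacobian $J(z_1,x')$. When $d=2$, the variable $x'$ and all integrals in it are absent. Put $\cO_\lambda=\{|z|\le\lambda\delta,\ |x'|\le\lambda\delta\}$. We take $\delta,s_0\in(0,1)$ so small that the coordinates are valid near $\cO_2\subset B$ and $a$ is smooth near $\cO_2\times[T-s_0,T]$.

The Euclidean metric is $\dd z_1^2+\dd z_2^2$ plus a metric in $x'$ depending on $z_1$. Hence, if $\varphi$ solves \eqref{adj}, the function $\Phi=J^{1/2}\varphi(x,T-s)$ satisfies
\begin{equation}\label{L}
L\Phi=0,\qquad L=\partial_s-\Delta_z-E(z_1)+V,\qquad V(z,x',s)=a(x,T-s).
\end{equation}
Here $E(z_1)$ is a second order differential operator in $x'$ alone, with coefficients smooth in $(z_1,x')$. After decreasing $\delta$ and $s_0$, our choice of $e$ and $\Sigma$ gives
\begin{equation}\label{alpha}
\alpha(x',s):=\partial_{z_2}V(0,x',s)=\alpha_0+s\,\alpha_1(x',s),
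\end{equation}
where $\alpha_0\ne0$ is a constant and $\alpha_1$ is smooth and nowhere zero. Taylor expansion in $z$ gives
\[
L\sim D-\Delta_z+\sum_{i\ge3}\cB_i,\qquad D=\partial_s-E(0)+V(0,x',s),\qquad \cB_i=V_{i-2}-z_1^{i-2}E_{i-2},
\]
where $V_k$ and $z_1^kE_k$ are the parts of degree $k$ of $V$ and $E(z_1)$.

For a constant $\beta$ and a smooth function $b(x')$, both chosen below, define two families of curves:
\begin{equation}\label{curves}
\zeta^\pm(r,x')=r\exp\Big(\ii\Big(\pm\frac\pi{10}+\beta r^3+b(x')r^5\Big)\Big).
\end{equation}
Let $\Phi\sim\sum_kP_k$ be a Taylor series in $z$. Here $P_k=r^kw_k(\theta)$ is a homogeneous polynomial of degree $k$, with coefficients depending on $(x',s)$. The \emph{traces} $\tau_k^\pm(x',s)$ are defined by
\[
\Phi(\zeta^\pm(r,x'),x',s)\sim\sum_k\tau_k^\pm r^k .
\]
The series solves \eqref{L} and has these traces exactly when, for all $k$,
\begin{equation}\label{rec}
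\Delta_zP_k=Q_k:=DP_{k-2}+\sum_{i=3}^k\cB_iP_{k-i},\qquad w_k(\pm\tfrac\pi{10})=\tau_k^\pm+g_k(\pm\tfrac\pi{10}).
\end{equation}
Here $g_k=-\beta w_{k-3}'-bw_{k-5}'+\cdots$, and the omitted terms are linear in derivatives of the $w_l$ with $l\le k-6$.

Regard \eqref{rec} as a linear system for $P_k$, $k\ge1$. It has $k+1$ equations and $k+1$ unknowns. Its kernel consists of the harmonic polynomials of degree $k$ that vanish for $\theta=\pm\pi/10$. So it is uniquely solvable unless $5\mid k$.

For $n=5,10,15,\dots$, put
\[
e_n(\theta)=\sin n(\theta+\tfrac\pi{10}),\qquad [w]_n=(-1)^{n/5}w(\tfrac\pi{10})-w(-\tfrac\pi{10}),\qquad \Theta=(-\tfrac\pi{10},\tfrac\pi{10}).
\]
In integrals over $\Theta$, polynomials are evaluated at $e^{\ii\theta}$. Green's formula reads
\begin{equation}\label{green}
\int_\Theta(w''+k^2w)e_n=(k^2-n^2)\int_\Theta we_n-n[w]_n .
\end{equation}
For $k=n$, the kernel of \eqref{rec} is spanned by $r^ne_n$. By \eqref{green}, the system is then solvable if and only if
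\begin{equation}\label{comp}
\cC_n:=\frac1{2n}\int_\Theta Q_ne_n+\frac12[g_n]_n=\frac12\big(\tau_n^--(-1)^{n/5}\tau_n^+\big).
\end{equation}
Note that $\cC_n$ depends linearly on $P_0,\dots,P_{n-1}$.

Let $m$ be a positive multiple of $5$, and let $c=c(x',s)$. The \emph{chain generated by $c$ at degree $m$} has $P_k=0$ for $k<m$ and $P_m=c\,r^me_m$. Its terms $P_{m+1},\dots,P_{m+4}$ are given by \eqref{rec} with zero traces. Write $R_mc$ for its value of $\cC_{m+5}$.

\begin{Lemma}\label{Rm}
There is a linear combination $f_m(x',s)$, with constant coefficients, of the third derivatives of $V$ in $z$ at $z=0$, such that
\begin{equation}\label{Rformula}
\frac1mR_mc=\frac{\kappa_mDc}{4(m+1)}-\frac{D(\kappa_mc)}{4(m+4)}+(b+f_m)c,\qquad
\kappa_m=\beta-\frac{\alpha\cos(\pi/10)}{48(m+2)(m+3)} .
\end{equation}
\end{Lemma}

\begin{proof}
Put $n=m+5$. We have $P_{m+1}=0$ and $P_{m+2}=\frac{Dc}{4(m+1)}r^{m+2}e_m$. Therefore
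\begin{gather*}
Q_{m+3}=\cB_3P_m,\qquad g_{m+3}=-\beta c\,e_m',\\
Q_n=DP_{m+3}+\cB_3P_{m+2}+\cB_5P_m,\qquad g_n=-\Big(\frac{\beta Dc}{4(m+1)}+bc\Big)e_m' .
\end{gather*}
Also $[e_m']_n=-2m$. The function
\[
e_me_n=\tfrac12\cos5(\theta+\tfrac\pi{10})-\tfrac12\cos(2m+5)(\theta+\tfrac\pi{10})
\]
is odd in $\theta$. So only the parts of $\cB_3$ and $\cB_5$ that are odd in $z_2$ contribute when we integrate against $e_n$. These are $\alpha z_2$ and the odd part of $V_3$.

If $\lambda$ is an odd multiple of $5$, two integrations by parts give
\[
\int_\Theta\sin\theta\,\cos\lambda(\theta+\tfrac\pi{10})\dd\theta=-\frac{2\cos(\pi/10)}{\lambda^2-1}.
\]
Hence
\[
I:=\int_\Theta\sin\theta\,e_me_n\dd\theta=-\frac{mn\cos(\pi/10)}{24(m+2)(m+3)},\qquad \alpha I+2mn\beta=2mn\kappa_m .
\]
Formula \eqref{green} with $k=m+3$ says that $\alpha Ic=-4(m+4)\int_\Theta w_{m+3}e_n-2mn\beta c$. Thus
\[
\int_\Theta w_{m+3}e_n=-\frac{2mn\,\kappa_mc}{4(m+4)} .
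\]
Substituting in \eqref{comp}, we obtain
\[
\cC_n=-\frac{mD(\kappa_mc)}{4(m+4)}+\frac{\alpha I}{2n}\,\frac{Dc}{4(m+1)}+\frac c{2n}\int_\Theta V_3e_me_n+m\Big(\frac{\beta Dc}{4(m+1)}+bc\Big).
\]
This is \eqref{Rformula}, with $f_m=(2mn)^{-1}\int_\Theta V_3e_me_n$.
\end{proof}

We now fix the curves. Take
\begin{equation}\label{beta}
\beta=\frac{\alpha_0\cos(\pi/10)}{48\cdot7\cdot8}.
\end{equation}
By \eqref{alpha}, $\kappa_5=s\kappa$ with $\kappa$ smooth and nowhere zero, while $\kappa_m|_{s=0}$ is a non-zero constant for each $m\ge10$. Next fix $\gamma\in(101,102)$, and define $b$ by
\begin{equation}\label{gamma}
\gamma=\frac{72\,(b(x')+f_5(x',0))}{\kappa(x',0)}-2 .
\end{equation}
Since $D(s\kappa c)=sD(\kappa c)+\kappa c$, formula \eqref{Rformula} becomes
\begin{equation}\label{euler}
R_5=\frac{5\kappa}{72}(s\cA+\gamma),\qquad\text{and}\qquad (s\cA+\gamma)c=s^{1-\gamma}\cA(s^\gamma c).
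\end{equation}
Here $\cA-\partial_s$ is a differential operator in $x'$ with coefficients smooth up to $s=0$. We set
\[
A=2\gamma-5\in(197,199).
\]
No attempt is made to optimize this or any later numerical exponent.

For a Taylor series $\Phi$, or for the corresponding solution $\varphi$, let $c=\frac{10}\pi\int_\Theta w_5e_5$. We call it the \emph{leading coefficient}.

\begin{Lemma}\label{identity}
There are differential operators $\cM_l^\pm$ in $(x',s)$, $0\le l\le10$, with coefficients smooth up to $s=0$, such that every solution of \eqref{adj} satisfies
\[
(s\cA+\gamma)c=\sum_{\pm}\sum_{l=0}^{10}\cM_l^\pm\tau_l^\pm\qquad(|x'|\le\delta,\ 0<s<s_0).
\]
The order of $\cM_l^\pm$ is at most $10-l$ when $\partial_s$ is counted twice.
\end{Lemma}

\begin{proof}
We have $P_0=\tau_0^+$. For $1\le k\le9$, $k\ne5$, the polynomial $P_k$ is a fixed linear function of the right-hand sides in \eqref{rec}. The polynomial $P_5$ is a fixed linear function of these and of $c$. By induction, for $k\le9$, $P_k$ is the term of the chain generated by $c$ at degree $5$, plus differential expressions of order at most $k-l$ in the $\tau_l^\pm$, $l\le k$. Insert this in \eqref{comp} with $n=10$, and use \eqref{euler}.
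\end{proof}

Fix a real function $c_0\in C_c^\infty(\{|x'|<\delta\})$ with $\int c_0^2\dd x'=1$; if $d=2$, let $c_0=1$. From now on, $g(x')$ stands for a smooth function supported in $\operatorname{supp}c_0$. The \emph{weight} of a term $g(x')s^\lambda z_1^{\nu_1}z_2^{\nu_2}$ is $2\lambda+\nu_1+\nu_2$.

\begin{Lemma}\label{formal}
There is a real formal series $\widehat\Psi$ of such terms, with $\lambda\in-\gamma+\mathbb Z$ and all weights at least $-A$, such that $L\widehat\Psi=0$, all traces vanish, and the leading coefficient is $s^{-\gamma}(c_0+O(s))$.
\end{Lemma}

\begin{proof}
All coefficients of the operators are expanded in powers of $s$. Call $P_k$ \emph{good} if its terms have weight at least $-A$, and those of weight less than $3-A$ are combinations of the polynomials $r^ke_n$ with $5\mid n$, $n\le k$ and $k-n$ even.

Suppose that $P_0,\dots,P_{k-1}$ are good. Then $r^2\cB_iP_{k-i}$ and $r^kg_k$ have weight at least $3-A$, and $r^2DP_{k-2}$ is good, with $n\le k-2$. Recall that $\Delta_z(r^ke_n)=(k^2-n^2)r^{k-2}e_n$, that $e_n(\pm\pi/10)=0$, and that the $e_n$ are orthogonal on $\Theta$. We draw two conclusions.
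\begin{itemize}
\item[(a)] If \eqref{rec} with zero traces is solvable, its solution $P_k$ is good. When $5\mid k$, we take the solution with $\int_\Theta w_ke_k=0$.
\item[(b)] If $5\mid k$, then $r^k\cC_k$ has weight at least $3-A$.
\end{itemize}

Let $\tilde c$ be the formal power series in $s$ with $\cA\tilde c=0$ and $\tilde c|_{s=0}=c_0$. Start with the chain generated by $s^{-\gamma}\tilde c$ at degree $5$. It is good, and $\cC_{10}=0$ by \eqref{euler}.

Now let $m\ge10$ be a multiple of $5$. Suppose that $P_0,\dots,P_{m-1}$ are good and that $\cC_m=0$. Use (a) to find provisional $P_m,\dots,P_{m+4}$. By (b), the resulting $\cC_{m+5}$ has weight at least $-A-m-2$. The coefficient of $\partial_s$ in $R_m$ does not vanish at $s=0$, and no exponent of $s$ is an integer. Hence $R_mc_m=-\cC_{m+5}$ can be solved term by term, with $c_m$ of weight at least $-A-m$.

Adding the chain generated by $c_m$ at degree $m$ keeps all terms good and makes $\cC_{m+5}$ vanish. No step enlarges supports in $x'$. Induction on $m$ gives $\widehat\Psi$.
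\end{proof}

\section{The control region and an estimate for regular solutions}

Put $\ell=1000(d+4)$ and $n_*=6\ell$. Choose $r_1\in(0,\delta/(2n_*))$, and let $r_{j+1}=r_j^{9/8}$. The points $\zeta^\pm(nr_j,x')$, $1\le n\le n_*$, are the \emph{nodes of generation $j$}. Let $K$ be what remains of $\cO_1$ after we remove
\begin{itemize}
\item the \emph{tubes} $\{|z-\zeta^\pm(nr_j,x')|<r_j^{101}\}$, for $1\le n\le n_*$ and $j\ge1$;
\item the \emph{shells} $\{\,||z|-m2^{-k}|<2^{-500k}\}$, for all integers $m,k\ge1$;
\item the \emph{cusp} $\{z_1>0,\ |z_2|<z_1^{500}\}$.
\end{itemize}
The set $K$ is compact. It is nowhere dense because the shells are dense. Each tube meets a shell, each shell meets the cusp, and the cusp meets the connected set $B\setminus\cO_1$. So $B\setminus K$ is connected.

Let $\omega\cap B=B\setminus K$. In this section $\varphi$ is a regular solution of \eqref{adj}, and
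\[
\phi(s)=\varphi(T-s),\qquad \cN_\sigma=\int_0^\sigma\|\chi_\omega\phi(s)\|\dd s .
\]
We take $0<s\le\sigma\le s_1$ with $s_1$ small. Neither $s_1$ nor any constant depends on $\varphi$, $s$ or $\sigma$. The shells give a crude polynomial bound for $\phi$, and the tubes give a much better bound for the traces.

\begin{Lemma}\label{crude}
For every multi-index $\nu$, one has $|\partial_x^\nu\phi(x,s)|\le C_\nu s^{-\ell-|\nu|/2}\cN_\sigma$ on $\cO_1$.
\end{Lemma}

\begin{proof}
Choose $k$ with $2^{-k}\le s^2<2^{1-k}$, and put $h=2^{-500k}$. Let $G$ be the set of points of $\cO_{3/2}$ that either lie outside the interior of $\cO_{5/4}$ or satisfy $||z|-m2^{-k}|\le h/2$ for some $m\ge1$. Each point of $G$ is the center of a ball of radius $h/C$ contained in $\omega\cap\cO_2$. By interior estimates,
\begin{equation}\label{onG}
|\phi|+h|\nabla\phi|\le Ch^{-2-d/2}\cN_\sigma\quad\text{on }G\times[s/4,s].
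\end{equation}

Take a cutoff $\chi$ supported in $\cO_{3/2}$, equal to $1$ on $\cO_{3/2}\setminus G$ and to $0$ on the surfaces $|z|=m2^{-k}$, with $h|\nabla\chi|+h^2|\Delta\chi|\le C$. By \eqref{onG},
\[
\|(\partial_s-\Delta+V)(\chi\phi)\|\le Ch^{-4-d/2}\cN_\sigma\quad\text{on }[s/4,s].
\]
Poincar\'e's inequality on a disk and on annuli of width $2^{-k}$ gives $\|\chi\phi\|\le C2^{-k}\|\nabla(\chi\phi)\|$. So the energy inequality yields
\[
\|\chi\phi(s')\|\le Ce^{-4^ks/C}\|\phi(s/4)\|+Ch^{-4-d/2}\cN_\sigma,\qquad s/2\le s'\le s.
\]
Since $4^ks\ge s^{-3}$, the first term on the right is at most $C\cN_\sigma$ by \eqref{obs}. Together with \eqref{onG}, this bounds $\|\phi(s')\|_{L^2(\cO_{3/2})}$ by $Cs^{-1000(4+d/2)}\cN_\sigma$. Interior estimates at the scale $\sqrt s$ cost a further factor $s^{-d/4-|\nu|/2}$, and the lemma follows.
\end{proof}

\begin{Lemma}\label{traces}
For $0\le l\le10$,
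\[
\int_{|x'|\le\delta}|\tau_l^\pm(x',s)|\dd x'\le Cs^{-84}\big(\|\chi_\omega\phi(s)\|+\cN_\sigma\big).
\]
\end{Lemma}

\begin{proof}
Let $j$ be the first index with $r_j\le s^{2/3}$. As $s$ is small, $j\ge2$ and $r_j>s^{3/4}$. Moreover,
\[
r_j^{n_*}s^{-\ell-n_*/2}\le s^{n_*/6-\ell}=1 .
\]
By Lemma~\ref{crude}, Taylor remainders of order $n_*$ of $\Phi(\cdot,s)$ over distances $O(r_j)$ are therefore $O(\cN_\sigma)$.

Apply this to $F(r)=\Phi(\zeta^\pm(r,x'),x',s)$ at $r=nr_j$, $1\le n\le n_*$. Inverting a fixed Vandermonde matrix, we get
\[
r_j^l|\tau_l^\pm|\le C\sum_{n=1}^{n_*}|F(nr_j)|+C\cN_\sigma .
\]
Let $U$ be the disk of radius $r_j^{101}$ about the node $\zeta^\pm(nr_j,x')$. For polynomials of degree less than $n_*$, the value at the center of $U$ is at most $Cr_j^{-101}$ times the $L^2(U)$-norm. Using the Taylor polynomial of $\Phi$ at the node, we find
\[
|F(nr_j)|\le Cr_j^{-101}\|\Phi(\cdot,x',s)\|_{L^2(U)}+C\cN_\sigma .
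\]
Integrate in $x'$. The tubes lie in $\omega$ and $r_j^{-111}\le s^{-84}$, so the claim follows.
\end{proof}

Solving for Taylor coefficients in $s$, we find a polynomial $\eta(x',s)$ in $s$, with coefficients supported in $\operatorname{supp}c_0$, such that
\[
\eta(\cdot,0)=c_0,\qquad \cA^*\eta=O(s^\ell).
\]
The star denotes the formal adjoint. Fix a smooth function $\vartheta$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$, and put $\vartheta_\sigma(s)=\vartheta(s/\sigma)$. For any solution of \eqref{adj}, regular or not, with leading coefficient $c$, define
\begin{equation}\label{I}
I_\sigma(\varphi)=-\iint\vartheta_\sigma'(s)\,\eta(x',s)\,s^\gamma c(x',s)\dd x'\dd s .
\end{equation}

\begin{Proposition}\label{lock}
Every regular solution satisfies $|I_\sigma(\varphi)|\le C\sigma\cN_\sigma$ for $0<\sigma\le s_1$.
\end{Proposition}

\begin{proof}
Both sides are continuous in $\varphi(T)\in L^2(\Omega)$, so we may assume that $\varphi(T)$ is bounded. Then the derivatives of $\Phi$ of order at most $10$, with $\partial_s$ counted twice, are $O(s^{-5})$ on $\cO_1$. By \eqref{euler} and Lemma~\ref{identity},
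\[
\cA(s^\gamma c)=s^{\gamma-1}\sum\cM_l^\pm\tau_l^\pm .
\]
Multiply by $\vartheta_\sigma\eta$ and integrate by parts over $s>0$. There are no boundary terms at $s=0$, because $\gamma>101$. We obtain
\[
I_\sigma(\varphi)=\sum\iint\tau_l^\pm\,(\cM_l^\pm)^*\big(\vartheta_\sigma\eta s^{\gamma-1}\big)\dd x'\dd s-\iint\vartheta_\sigma s^\gamma c\,\cA^*\eta\dd x'\dd s .
\]
Each $\cM_l^\pm$ contains at most five derivatives in $s$. So the factor multiplying $\tau_l^\pm$ is $O(s^{95})$, and it vanishes for $s\ge\sigma$. By Lemma~\ref{traces}, the sum is $O(\sigma^{11}\cN_\sigma)$. By Lemma~\ref{crude}, $|c|\le Cs^{-\ell-5/2}\cN_\sigma$, so the last integral is $O(\sigma\cN_\sigma)$.
\end{proof}

\section{A singular element of $Z_{T,q}$}

This section proves the following counterpart of Proposition~\ref{lock}.

\begin{Proposition}\label{singular}
Equation \eqref{adj} has a solution $\psi$ such that
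\[
\sup_{0\le t<T}\|\psi(t)\|_{L^2(\Omega\setminus K)}<\infty\qquad\text{and}\qquad\lim_{\sigma\to0}I_\sigma(\psi)=1 .
\]
\end{Proposition}

We first realize a large finite part of $\widehat\Psi$ by homogeneous functions. We then correct the values at the nodes, one generation at a time.

Expanding the coefficients in $(z,s)$, write $L\sim\sum_{i\ge0}L_i$, where $L_0=\partial_s-\Delta_z$ and $L_1=0$. For $i\ge2$, $L_i$ is a differential operator in $x'$ alone, whose coefficients are polynomials in $(z,s)$ of weight $i-2$. Let $\widehat\Psi_l$ be the part of $\widehat\Psi$ of weight $l-A$, for $l=0,1,\dots$. Then $\sum_{i\le l}L_i\widehat\Psi_{l-i}=0$.

A \emph{profile} is a finite sum of complex-valued functions
\begin{equation}\label{profile}
g(x')\,z_1^{\nu_1}z_2^{\nu_2}s^\mu\int_{\R^2}e^{\ii z\cdot\xi-s|\xi|^2}F(\xi)\dd\xi ,
\end{equation}
where $\nu_1,\nu_2,\mu$ are non-negative integers and $z\cdot\xi$ is the real scalar product. We call $F$ the symbol. For a polynomial $P(z,s)$, the problem
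\[
(\partial_s-2\ii\xi\cdot\nabla_z-\Delta_z)\widetilde P=P,\qquad\widetilde P|_{s=0}=0,
\]
has a solution that is polynomial in $(z,s,\xi)$. Applied to each term \eqref{profile}, this gives a profile $\mathcal SH$ with $L_0\mathcal SH=H$. The symbols are only multiplied by monomials in $\xi$.

The \emph{pure coefficients of order at most $k$} of a Taylor series in $(z,\bar z)$ are those of $z^m$ and $\bar z^m$, $0\le m\le k$. With $\xi=\varrho e^{\ii\theta'}$, the pure coefficients of $e^{\ii z\cdot\xi}$ are
\begin{equation}\label{pure}
\frac{(\ii\varrho/2)^m}{m!}\,e^{\mp\ii m\theta'} .
\end{equation}
We shall use the following fact about Taylor series $U$ at $z=0$:
\begin{equation}\label{jet}
\begin{gathered}
\text{if }L_0U=O(|z|^{k+1})\text{ and the pure coefficients of }U\text{ of order at most }k\text{ vanish,}\\
\text{then }U=O(|z|^{k+1}).
\end{gathered}
\end{equation}
Indeed, a lowest non-zero homogeneous part of degree at most $k$ would be harmonic.

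A profile is \emph{homogeneous of degree $\lambda$} if each symbol is smooth away from $0$, supported in the cone $|\xi_1|\le\xi_2$, and homogeneous of degree $\nu_1+\nu_2+2\mu-\lambda-2$, this degree being greater than $-2$. Such a profile is homogeneous of degree $\lambda$ under $(z,s)\mapsto(\epsilon z,\epsilon^2s)$. Integration by parts for large $\xi$ shows that it is smooth for $s\ge0$, $(z,s)\ne(0,0)$. So, with $\rho=(|z|^2+s)^{1/2}$, its derivatives of weight $k$ in $(z,s)$ are $O(\rho^{\lambda-k})$. The operation $\mathcal S$ raises the degree by $2$.

Let $k_0$ be a large integer, to be fixed later.

\begin{Lemma}\label{homog}
There are homogeneous profiles $\Psi_l$ of degree $l-A$, $0\le l\le230$, with $\sum_{i\le l}L_i\Psi_{l-i}=0$. For $l<A$, the Taylor series of $\Psi_l$ at $z=0$ agrees with $\widehat\Psi_l$ through degree $k_0$.
\end{Lemma}

\begin{proof}
We argue by induction on $l$. Start from the profile $-\mathcal S\sum_{2\le i\le l}L_i\Psi_{l-i}$. If $l\ge A$, call it $\Psi_l$.

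If $l<A$, add terms \eqref{profile} with $\nu_1=\nu_2=\mu=0$ and $F=\varrho^{A-l-2}f(\theta')$, where $f\in C_c^\infty(\pi/4,3\pi/4)$. These are annihilated by $L_0$. By \eqref{pure}, their pure coefficients are non-zero constant multiples of
\[
g(x')\,s^{(l-A-m)/2}\int f(\theta')e^{\mp\ii m\theta'}\dd\theta' .
\]
Finitely many Fourier coefficients of $f$ can be prescribed at will. So we can match the pure coefficients of $\widehat\Psi_l$ of order at most $k_0$. The $L_i$ with $i\ge2$ contain no derivatives in $z$, so \eqref{jet} applies to $\widehat\Psi_l-\Psi_l$.
\end{proof}

The objects constructed next depend on $k_0$. A smooth function of $\xi\in\R^2\setminus\{0\}$, or of $\varrho=|\xi|>0$, is called \emph{flat} if the following holds for every $k$ once $k_0$ is large enough: its derivatives of order at most $k$ are $O(\min(\varrho,\varrho^{-1})^k)$. The constants may depend on $k_0$.

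A \emph{flat profile} is one whose symbols are flat and whose exponents $\nu_1,\nu_2,\mu$ are bounded independently of $k_0$. A \emph{flat signal} is a finite sum of functions $g(x')\int_0^\infty e^{-s\varrho^2}f(\varrho)\dd\varrho$ with $f$ flat.

Flat profiles are preserved by $L_i$, by $\mathcal S$ and by differentiation. The value of a flat profile at a fixed $z$ is a flat signal. To see this, use polar coordinates and remove the powers of $s$ by
\begin{equation}\label{parts}
s\int_0^\infty e^{-s\varrho^2}f\dd\varrho=\int_0^\infty e^{-s\varrho^2}\Big(\frac f{2\varrho}\Big)'\dd\varrho,\qquad\text{valid when }f(\varrho)=o(\varrho)\text{ at }0 .
\end{equation}
Finally, for any $k$ and for $k_0$ large, a flat profile $H$ satisfies
\begin{equation}\label{decay}
|\partial^\nu_{z,x',s}H|\le C(1+|z|+s)^{-k}\qquad(|\nu|\le k,\ s\ge0).
\end{equation}
This follows by integration by parts in $\xi$, since $|\partial_\xi^\nu e^{-s|\xi|^2}|\le C_{\nu,m}|\xi|^{-|\nu|}(1+s|\xi|^2)^{-m}$ for all $m$.

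For $\iota=(n,\pm)$ with $1\le n\le n_*$, put $Z_\iota(\epsilon)=\epsilon^{-1}\zeta^\pm(n\epsilon,x')$. This is smooth in $\epsilon$, and $Z_\iota(0)=ne^{\pm\ii\pi/10}$ does not depend on $x'$. We often omit $x'$ from the notation.

\begin{Lemma}\label{nodes}
There are flat signals $G_{\iota,l}$, $0\le l<A$, such that
\[
\sum_{l=0}^{230}\Psi_l(\epsilon Z_\iota(\epsilon),\epsilon^2s)=\sum_{l<A}\epsilon^{l-A}G_{\iota,l}(s)+O(1),
\]
uniformly for $0<\epsilon\le r_1$ and $0\le\epsilon^2s\le1$.
\end{Lemma}

\begin{proof}
The terms with $l\ge A$ are bounded. For $l<A$, the profile $\Psi_l$ and its derivatives in $z$ are bounded for $|z|\ge1/2$, $s\ge0$. So the formula holds by homogeneity and Taylor's theorem, with $G_{\iota,l}$ the coefficient of $\epsilon^l$ in $\sum_{l'\le l}\epsilon^{l'}\Psi_{l'}(Z_\iota(\epsilon),s)$. It remains to prove flatness.

By homogeneity, the expansion of $\Psi_{l'}(z,s)$ as $s\to\infty$, for bounded $z$, is given by its Taylor series at $z=0$. The same holds for its derivatives in $z$. By Lemma~\ref{homog}, replacing $\Psi_{l'}$ by $\widehat\Psi_{l'}$ changes only powers of $s$ below $s^{-k_0/2}$. After this replacement the coefficient of $\epsilon^l$ is zero, because the traces of $\widehat\Psi$ vanish. Hence
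\begin{equation}\label{large}
G_{\iota,l}(s)=O(s^{-k_0/2})\qquad\text{as }s\to\infty .
\end{equation}

On the other hand, $G_{\iota,l}$ is a sum of values at $Z_\iota(0)$ of homogeneous profiles with degrees in $\{l-A,\,l-A-1,\dots\}$. Write them in polar coordinates. The phase $\cos(\theta'\mp\pi/10)$ has no critical point in $[\pi/4,3\pi/4]$, so the angular integrals are Schwartz functions of $\varrho\in\R$. Since $l<A$, we may use \eqref{parts} to remove all powers of $s$. Thus $G_{\iota,l}$ is a finite sum of terms
\[
g(x')\int_0^\infty e^{-s\varrho^2}\varrho^{A-l-1}f(\varrho)\dd\varrho ,
\]
with $f$ Schwartz. We may take the functions $g$ linearly independent. If $f$ vanishes to the exact order $m$ at $0$, the integral is asymptotic to a non-zero multiple of $s^{-(A-l+m)/2}$. So \eqref{large} forces $m\ge k_0-A$, which proves flatness.
\end{proof}

\begin{Lemma}\label{correct}
There are flat profiles $H_l$, $0\le l\le230$, such that $\sum_{i\le l}L_iH_{l-i}=0$, $H_l=O(|z|^{2001})$ at $z=0$, and, for $k_0$ large and every $\iota$,
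\begin{equation}\label{cancel}
\sum_{l=0}^{230}\epsilon^lH_l(Z_\iota(\epsilon),s)=-\sum_{l<A}\epsilon^lG_{\iota,l}(s)+O(\epsilon^{231})\quad\text{uniformly for }s\ge0 .
\end{equation}
\end{Lemma}

\begin{proof}
We first show that there is a flat profile $H$ with $L_0H=0$ whose values at the points $Z_\iota(0)$, and whose pure coefficients of order at most $2000$, are any prescribed flat signals.

Let $v_1,\dots,v_{m_*}$ list the following functions of $\theta'$:
\[
\exp\big(\ii\varrho n\cos(\theta'\mp\tfrac\pi{10})\big)\quad(1\le n\le n_*),\qquad e^{\ii m\theta'}\quad(|m|\le2000).
\]
For each $\varrho>0$ they are linearly independent. Indeed, they are entire in $\theta'$, and on the line $\theta'=\theta_0+\ii t$ their moduli are
\[
\exp\big(\varrho n\sin(\theta_0\mp\tfrac\pi{10})\sinh t\big)\qquad\text{and}\qquad e^{-mt}.
\]
For generic real $\theta_0$, these have pairwise different orders of growth as $t\to\infty$.

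Their Gram matrix $\Gamma(\varrho)$ in $L^2(0,2\pi)$ is therefore invertible for $\varrho>0$. It is analytic in $\varrho\in\R$ and bounded with all its derivatives. By stationary phase, it tends to $2\pi$ times the identity as $\varrho\to\infty$. So $\Gamma^{-1}$ has at most a pole at $0$, and is bounded with all its derivatives on $[1,\infty)$. It does not depend on $k_0$.

Consider a term \eqref{profile} with $\nu_1=\nu_2=\mu=0$. By \eqref{pure}, our requirements are met by prescribing the integrals $\int_0^{2\pi}F(\varrho e^{\ii\theta'})v_i\dd\theta'$ to be certain flat functions of $\varrho$. We take $F=\sum_iF_i(\varrho)\overline{v_i}$ and solve for the $F_i$ with $\Gamma^{-1}$. The resulting symbol is flat, which proves the first claim.

Now suppose that $H_0,\dots,H_{l-1}$ are known, and put
\[
H_l=-\mathcal S\sum_{2\le i\le l}L_iH_{l-i}+H,\qquad L_0H=0 .
\]
Equating the coefficients of $\epsilon^l$ in \eqref{cancel} prescribes each $H(Z_\iota(0),\cdot)$ as a flat signal. We also ask that the pure coefficients of $H_l$ of order at most $2000$ vanish. The first claim provides such an $H$, and \eqref{jet} gives $H_l=O(|z|^{2001})$. The remainder in \eqref{cancel} is uniform by \eqref{decay}.
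\end{proof}

\begin{proof}[Proof of Proposition~\ref{singular}]
Fix $k_0$ so large that all $H_l$ satisfy \eqref{decay} with $k=3000$. On $\cO_1\times(0,s_0)$ define
\[
h_j(z,s)=\sum_{l=0}^{230}r_j^{l-A}H_l\Big(\frac z{r_j},\frac s{r_j^2}\Big),\qquad
\Psi=\operatorname{Re}\Big(\sum_{l=0}^{230}\Psi_l+\sum_{j\ge1}h_j\Big).
\]
By \eqref{decay}, the series converges in $C^{20}$, up to $s=0$, away from $(z,s)=(0,0)$.

\emph{Step 1: the size of $\Psi$ outside $K$.} From \eqref{decay} and the vanishing of $H_l$ at $z=0$,
\begin{equation}\label{hj}
|h_j|+|z||\nabla_zh_j|\le Cr_j^{-A}\min\Big(\frac{|z|}{r_j},\frac{r_j}{|z|}\Big)^{2000}.
\end{equation}
The sequence $r_j$ decreases at least geometrically. Summing \eqref{hj} and using the homogeneity of the $\Psi_l$, we get
\begin{equation}\label{size}
|\Psi|+|z||\nabla_z\Psi|\le C|z|^{-A}\le C|z|^{-199}.
\end{equation}

At a node of generation $j$, the sum $\sum_l\Psi_l+h_j$ is bounded, uniformly in $j$ and $s$, by Lemmas~\ref{nodes} and \ref{correct}. At a node of any other generation, the minimum in \eqref{hj} is at most $Cr_j^{1/9}$, so $|h_j|\le Cr_j$ there. Hence $\Psi$ is uniformly bounded at all nodes.

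By \eqref{size}, it follows that $|\Psi|\le Cr_j^{101-200}$ on the tubes of generation $j$. Their volume is $O(r_j^{202})$. On the shells with index $k$ we have $|\Psi|^2\le C2^{398k}$, and their total volume in $\cO_1$ is $O(2^{-499k})$. On the cusp, $|\Psi|^2\le Cz_1^{-398}$. Consequently
\begin{equation}\label{L2}
\sup_{0<s<s_0}\int_{\cO_1\setminus K}|\Psi|^2\dd x\le C\sum_jr_j^4+C\sum_k2^{-101k}+C<\infty .
\end{equation}

\emph{Step 2: the error in the equation.} The recursion for the $\Psi_l$ gives
\[
L\sum_{l=0}^{230}\Psi_l=\sum_{l=0}^{230}\Big(L-\sum_{i\le230-l}L_i\Big)\Psi_l ,
\]
and the same identity holds for the terms of $h_j$. The operator in parentheses differentiates only in $x'$. Its coefficients are smooth, and their Taylor series in $(z,s)$ contain only terms of weight at least $229-l$.

Hence a derivative of order at most $10$ of $L\sum_l\Psi_l$ is $O(\rho^{229-A-20})=O(\rho^{10})$. By \eqref{decay}, such a derivative of $Lh_j$ is $O(r_j^{10})$. So $L\Psi$ is bounded in $C^{10}$ up to $s=0$.

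\emph{Step 3: the exact solution.} Let $\chi(z,s)$ be a cutoff equal to $1$ near $(0,0)$ and supported in $|z|<\delta$, $s<s_0$. Extend $W=J^{-1/2}\chi\Psi$ by zero to $\Omega\times(0,T]$. Then $f=(\partial_s-\Delta+a(x,T-s))W$ is bounded in $C^{10}$.

Let $v$ solve $(\partial_s-\Delta+a(x,T-s))v=f$ with zero initial and boundary values. The maximum principle shows that $v$ is bounded. Interior estimates give $|\partial_x^\nu v|\le Cs^{-5/2}$ on $\cO_1$ for $|\nu|\le5$ and $s<s_0$. The function
\[
\psi(t)=(W-v)(T-t)
\]
solves \eqref{adj}. It is bounded in $L^2(\Omega\setminus K)$ by \eqref{L2}.

It remains to find its leading coefficient $c$. The $h_j$ contribute nothing, and $\Psi_0$ contributes $s^{-\gamma}c_0$. The other $\Psi_l$ contribute $O(s^{1/2-\gamma})$ by homogeneity, and $v$ contributes $O(s^{-5/2})$. So $s^\gamma c\to c_0$ uniformly as $s\to0$. By \eqref{I}, $I_\sigma(\psi)\to\int c_0^2\dd x'=1$.
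\end{proof}

\section{The bang-bang property and separability}

We first relate the approximation of singular solutions to the left limit
\[
N_p(T-,y_0)=\lim_{t\uparrow T}N_p(t,y_0)
\]
of the non-increasing function $N_p(\cdot,y_0)$. For $0<\varepsilon\le T$, put $|\varphi|_\varepsilon=\|\chi_\omega\varphi\|_{L^q(T-\varepsilon,T;L^2(\Omega))}$ and
\[
N^\varepsilon(y_0)=\sup\{\langle y_0,\varphi(0)\rangle\mid\varphi\text{ is a regular solution of \eqref{adj}},\ |\varphi|_\varepsilon\le1\}.
\]
This is finite by \eqref{obs}. Regular solutions satisfy
\begin{equation}\label{dual}
\langle y(T;y_0,u),\varphi(T)\rangle=\langle y_0,\varphi(0)\rangle+\int_0^T\langle u,\chi_\omega\varphi\rangle\dd t .
\end{equation}
So, by the Hahn--Banach theorem, $N^\varepsilon(y_0)$ is the least norm of a control supported in $[T-\varepsilon,T]$ with $y(T;y_0,u)=0$, and this least norm is attained (compare \cite[Lemma 3.1]{WXZ}). In particular, $N^T=N_p(T,\cdot)$. By backward uniqueness, $N^\varepsilon(y_0)>0$ for $y_0\ne0$.

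\begin{Lemma}\label{approx}
Let $a$ be bounded, and let $\omega$ be any control region. Suppose that $N_p(T-,y_0)\le\Lambda N^\varepsilon(y_0)$ for all $y_0$. Then for each solution $\psi$ with $\chi_\omega\psi\in Z_{T,q}$ there are regular solutions $\varphi_n$ such that
\[
|\varphi_n|_\varepsilon\le\Lambda|\psi|_T,\qquad \varphi_n\to\psi\ \text{ in }C([0,t];L^2(\Omega))\text{ for every }t<T .
\]
\end{Lemma}

\begin{proof}
Apply \eqref{dual} on $(0,t)$, $t<T$, to $\psi$ and a null control of minimal norm. Letting $t\uparrow T$, we get
\[
\langle y_0,\psi(0)\rangle\le N_p(T-,y_0)|\psi|_T\le\Lambda|\psi|_TN^\varepsilon(y_0).
\]
The last expression is the support function of the convex set $\{\varphi(0)\mid\varphi\text{ regular},\ |\varphi|_\varepsilon\le\Lambda|\psi|_T\}$. Hence $\psi(0)$ is the limit of elements $\varphi_n(0)$ of this set.

By \eqref{obs}, $\varphi_n(t')$ is bounded for each $t'\in(T-\varepsilon,T)$. By parabolic smoothing, the sequence is precompact in $C([0,t];L^2(\Omega))$ for each $t<T$. Every limit point is a solution that equals $\psi$ at time $0$. It equals $\psi$ on $[0,t]$ by backward uniqueness.
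\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}]
Let $K$ be the set of Section 3, and let $\psi$ be given by Proposition~\ref{singular}. Since $\omega\subset\Omega\setminus K$, we have $\chi_\omega\psi\in Z_{T,q}$.

We claim that no sequence of regular solutions with $\sup_n|\varphi_n|_\varepsilon<\infty$ converges to $\psi$ in $C([0,t];L^2(\Omega))$ for all $t<T$. For such a sequence, interior estimates would give $I_\sigma(\varphi_n)\to I_\sigma(\psi)$ for each small $\sigma$. Proposition~\ref{lock} would then give $|I_\sigma(\psi)|\le C\sigma$. This contradicts $I_\sigma(\psi)\to1$.

(i) Suppose that $\chi_\omega\varphi_n\to\chi_\omega\psi$ in $L^q(0,T;L^2(\omega))$, with $\varphi_n$ regular. Apply \eqref{obs} to $\varphi_n-\psi$, with a final time less than $T$. This gives the convergence excluded by the claim. So $\chi_\omega\psi\notin Y_{T,q}$.

(ii) By the claim and Lemma~\ref{approx}, there is $y_0$ with $N_p(T-,y_0)>\Lambda N^\varepsilon(y_0)$. It is non-zero, and we normalize it so that $N^\varepsilon(y_0)=1$. Let $u$ be a null control of norm $1$ supported in $[T-\varepsilon,T]$. For $t<T$ we have $N_p(t,y_0)>\Lambda$. Hence, for every $M\in[1,\Lambda]$, the optimal time is $T$ and $u$ is optimal.
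\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The implications (i)$\Rightarrow$(ii) and (ii)$\Rightarrow$(iii) are Proposition 4.2 and Theorem 1.2 of \cite{WXZ}.

Assume (iii). The mean of two optimal controls is optimal, so all three saturate the constraint on $\omega\times(0,T_p(M,y_0))$. Then (iv) follows from the strict convexity of $L^2(\omega)$ when $p=\infty$, and of $L^p(0,T_p(M,y_0);L^2(\omega))$ when $p<\infty$.

Finally, suppose that (i) fails. As $\Omega$ is connected, $\nabla_x\partial_ta\neq0$ at some point. After a small change of the time, $\nabla_xa\ne0$ there too, so we have a coupling point. Take $\omega=\Omega\setminus K$, and let $y_0$ and $u$ be given by Theorem~\ref{local}(ii) with $\Lambda=2$. For a small non-zero $w\in C_c^\infty(\omega\times(0,T))$, the control $u+w_t-\Delta w+aw$ has norm at most $2$ and steers $y_0$ to zero at time $T$. It differs from $u$ in $\omega\times(0,T)$, and both controls are optimal for $M=2$. So (iv) fails.
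\end{proof}

\begin{proof}[Proof of Theorem~\ref{stable}]
Choose $\delta$ and $s_0$ so that $\cO_2\times[T-2s_0,T+2s_0]$ lies in the interior of $Q$. When $d=2$, the coordinates are Cartesian and $b$ is a number. The set $K$ depends only on $x_0$, the axes, $\delta$, $r_1$, $\beta$ and $b$.

Let $\tilde a$ be close to $a$ in $C^3(Q)$. Since $\partial_t\partial_ea(x_0,T)\ne0$, there is $\widetilde T$ close to $T$ with
\[
\partial_e\tilde a(x_0,\widetilde T)=\alpha_0,\qquad \partial_t\partial_e\tilde a(x_0,\widetilde T)\ne0 .
\]
So \eqref{alpha} and \eqref{beta} hold for $(\tilde a,\widetilde T)$ with the same $\beta$, and possibly a smaller $s_0$. Keep $b$ as well, and let \eqref{gamma} define a new exponent $\tilde\gamma$. This number depends continuously on the derivatives of $\tilde a$ of order at most three at $(x_0,\widetilde T)$. Hence $\tilde\gamma\in(101,102)$ if $\delta_*$ is small. The construction for $(\tilde a,\widetilde T,\tilde\gamma)$ thus produces the same $K$, and the proof of Theorem~\ref{local} applies.
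\end{proof}

\begin{proof}[Proof of Theorem~\ref{stairs}]
(i) Take a countable dense set of initial states. For each of them, the monotone function $N_p(\cdot,y_0)$ has at most countably many jumps. Let $T$ be none of these jump times. The functions $N_p(T-,\cdot)$ and $N_p(T,\cdot)$ are continuous seminorms on $L^2(\Omega)$, so they coincide.

Let $\chi_\omega\psi\in Z_{T,q}$, and take $\varphi_n$ from Lemma~\ref{approx} with $\varepsilon=T$ and $\Lambda=1$. Convergence on $[0,T-\varepsilon']$, together with $|\varphi_n|_T\le|\psi|_T$, gives $\limsup_n|\varphi_n|_{\varepsilon'}\le|\psi|_{\varepsilon'}$ for every $\varepsilon'\in(0,T)$. Therefore
\[
\limsup_n|\varphi_n-\psi|_T\le2|\psi|_{\varepsilon'} .
\]
The right side tends to $0$ with $\varepsilon'$, so $\chi_\omega\psi\in Y_{T,q}$. The inclusion $Y_{T,q}\subset Z_{T,q}$ always holds \cite[Lemma 2.1]{WXZ}.

(ii) By analyticity, the coupling points are dense in $\Omega\times(0,\infty)$. Choose disjoint balls $B_i\subset\subset\Omega$ and coupling points $(x_i,T_i)$, with $x_i\in B_i$ and $\{T_i\}$ dense in $(0,\infty)$. Let $K_i$ be given by Theorem~\ref{local}, and put $\omega=\bigcup_i(B_i\setminus K_i)$. Then $Y_{T_i,q}\ne Z_{T_i,q}$ for all $i$ and $q$.

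Let $p=2$. The null control of minimal norm depends linearly on $y_0$. So
\[
y_0\mapsto N_2(T_i-,y_0)^2-N_2(T_i,y_0)^2
\]
is a bounded non-negative quadratic form. It is non-zero by Theorem~\ref{local}(ii), so its zero set is a proper closed subspace. By Baire's theorem, the complement of the union of these subspaces is a dense $G_\delta$ set. Fix $y_0$ in it.

Let $\mathcal G$ be the open set of those $M>\widehat N_2(y_0)$ near which $T_2(\cdot,y_0)$ is constant. If $M\in\mathcal G$, an optimal control for a slightly smaller bound is also optimal for $M$. So the bang-bang property fails at $M$.

To see that $\mathcal G$ is dense, let $\widehat N_2(y_0)<M_1<M_2$. If $T_2(M_1,y_0)=T_2(M_2,y_0)$, then $(M_1,M_2)\subset\mathcal G$. Otherwise some $T_i$ lies strictly between these two optimal times, and then
\[
M_1\le N_2(T_i,y_0)<N_2(T_i-,y_0)\le M_2 .
\]
For $M$ strictly between the two middle numbers, the optimal time equals $T_i$. So $\mathcal G$ meets $(M_1,M_2)$ in both cases.
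\end{proof}

\begin{thebibliography}{99}

\bibitem{AQ} M. L. Agranovsky and E. T. Quinto, Injectivity sets for the Radon transform over circles and complete systems of radial functions, J. Funct. Anal. 139 (1996), 383--414.

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, J. Eur. Math. Soc. 16 (2014), 2433--2475.

\bibitem{BT} C. Bardos and L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines, Arch. Rational Mech. Anal. 50 (1973), 10--25.

\bibitem{Fa} H. O. Fattorini, Time-optimal control of solutions of operational differential equations, J. SIAM Control Ser. A 2 (1964), 54--59.

\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 17 (2000), 583--616.

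\bibitem{Gr} P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, 1985.

\bibitem{Li} G. M. Lieberman, Second Order Parabolic Differential Equations, World Scientific, 1996.

\bibitem{LWZ} L. Lu, K. Wu and C. Zhang, Time optimal control for the heat equation with inverse-square potentials, arXiv:2609.29059.

\bibitem{MS} V. J. Mizel and T. I. Seidman, An abstract bang-bang principle and time-optimal boundary control of the heat equation, SIAM J. Control Optim. 35 (1997), 1204--1216.

\bibitem{PW} K. D. Phung and G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, J. Eur. Math. Soc. 15 (2013), 681--703.

\bibitem{PWZ} K. D. Phung, L. Wang and C. Zhang, Bang-bang property for time optimal control of semilinear heat equation, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 31 (2014), 477--499.

\bibitem{W} G. Wang, $L^\infty$-null controllability for the heat equation and its consequences for the time optimal control problem, SIAM J. Control Optim. 47 (2008), 1701--1720.

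\bibitem{Book} G. Wang, L. Wang, Y. Xu and Y. Zhang, Time Optimal Control of Evolution Equations, Birkh\"auser, 2018.

\bibitem{WXZ} G. Wang, Y. Xu and Y. Zhang, Attainable subspaces and the bang-bang property of time optimal controls for heat equations, SIAM J. Control Optim. 53 (2015), 592--621. Statement numbers refer to the arXiv version of April 2014.

\bibitem{WZ} G. Wang and Y. Zhang, Decompositions and bang-bang properties, Math. Control Relat. Fields 7 (2017), 73--170.

\bibitem{WZu} G. Wang and E. Zuazua, On the equivalence of minimal time and minimal norm controls for internally controlled heat equations, SIAM J. Control Optim. 50 (2012), 2938--2958.

\bibitem{MWZ} M. Wang and C. Zhang, Observability from measurable sets for heat equations with bounded space-time potentials, arXiv:2611.16811.

\bibitem{Zhu} X. Zhu, Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials, arXiv:2610.05704.

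\end{thebibliography}

\end{document}
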